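# Backing Up Against Asymmetric Friction Is Undecidable for Three-Joint Crawlers

Claude

*Autonomous unpublished manuscript*

## Abstract

Under linear drag, a gait can be undone by running it in reverse, and the curvature of the motility map determines which displacements a robot can reach. Asymmetric friction, as produced by claws or scales, removes the first property. It is natural to ask whether an extended notion of curvature can restore the second.

In this paper, we show that in general it cannot. We consider crawlers that slide along a line on blocks whose viscous friction coefficients are positive polynomials in the shape and are larger by a fixed ratio for backward sliding. For every rational ratio greater than one, we construct a one-parameter family of three-joint crawlers for which no algorithm decides whether a backward gait exists, and for which the length of the shortest backward gait has no computable bound. The second statement is sharp in the number of joints: a two-joint crawler that can back up can do so on a simple loop whose length is bounded in terms of its curvature. We also give two exact criteria for planar systems. A system reaches every displacement if and only if two of its gaits have noncommuting displacements. A system with piecewise-linear, independently driven claws can move in every direction at first order in gait size if and only if its claws are in form closure.

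## 1 Introduction

One of the first things we want to know about a robot is where it can go. For systems moving under linear drag, the geometric answer rests on two facts:

1. Running a gait in reverse inverts its displacement, so the reachable displacements form a group.
2. This group is generated by the curvature of the motility map. For a robot on a line with polynomial data, deciding whether it can move both ways amounts to checking whether a polynomial vanishes identically.

Hatton, Salaman and Revzen (2025) extended the geometric framework to asymmetric friction by replacing Riemannian drag metrics with Finsler metrics. Their systems ratchet, and they introduced a nonreciprocal curvature with the aim of characterizing motion capabilities in this setting. Their model skier illustrates the difficulty. Small gaits carry it forward in whichever order they are run, but a large gait with a suitable weight shift carries it backward. Any bristled robot that has entered a pipe faces the same question: can it back out?

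We study this question for *crawlers*, which consist of several copies of their two-block system attached to one body, with friction coefficients that depend polynomially on the shape. We find that:

1. With two joints, a backward gait exists exactly when a simple backward loop exists, and curvature bounds the length of that loop (Theorem 1).
2. With three joints, the existence of a backward gait is undecidable, and its length has no computable bound (Theorem 2). This is our main result. It holds for arbitrarily weak asymmetry, with all friction coefficients strictly positive.

The second result rules out every terminating test based on curvature. The obstruction arises at finite amplitude, since every sufficiently small gait of these crawlers moves forward.

Two related questions do have exact answers in the plane:

1. A system that can produce any net rotation can undo every one of its gaits. It either reaches all displacements or only spins about a fixed point (Theorem 3).
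2. For small gaits, independently driven claws with piecewise-linear friction act exactly as one-way thrusters. The system is omnidirectional at first order precisely when the claws are in form closure (Theorem 4).

The crawlers in Theorem 2 are designed for the purpose. Their polynomials have very high degree, and their backward displacements can be extremely small. The theorem therefore limits exact criteria, and does not prevent a numerical search from finding useful backward gaits for a typical robot.

### Related work

The geometric treatment of locomotion goes back to Shapere and Wilczek (1989), and Kelly and Murray (1995) expressed controllability through curvature. Crawling on a line with directional friction was studied by Gidoni, Noselli and DeSimone (2014). The competition between curvature flux and a cost per unit length is familiar from Mañé's critical value (Contreras et al., 1998).

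Our construction uses the prime-power encoding of counter machines (Minsky, 1967; Conway, 1972). Kurganskyy, Potapov and Sancho-Caparrini (2008) simulated such machines by piecewise elementary maps of one real variable, and our register machine is in that spirit. Asarin, Maler and Pnueli (1995) found a change from two to three dimensions in reachability for piecewise-constant flows. Those simulations use exact dynamics. A gait is free to depart from the intended computation at arbitrarily small cost, and we must show that no departure pays.

Undecidability at an exact threshold is known for the joint spectral radius (Blondel and Tsitsiklis, 2000). The closest recent results concern the stability of polynomial vector fields. Korda (2026) uses restarts with a growing budget, and Shevchenko, Liu and Liu (2026) encode halting in the sign of a maximal invariant average. Both ideas have counterparts below. Our contribution is an exact reduction from gaits to a chain with one real variable per step. It fits the computation into a three-dimensional shape space under a physical force balance.

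Theorem 3 is an elementary relative of the transitivity results of Bonnard et al. (1982). Theorem 4 connects locomotion with form closure in grasping (Reuleaux, 1876; Mishra, Schwartz and Sharir, 1987) and with control by one-way thrusters (Lynch, 1999).

## 2 A Review of Sub-Finsler Locomotion

### 2.1 Motility maps and gaits

The *shape* $\alpha$ of a system lies in a compact box $\mathcal M\subset\mathbb R^m$, and its *position* $g$ lies in $\mathbb R$ or $SE(2)$. The dissipated power is the sum of the powers at the contacts. A shape velocity $u$ induces the body velocity $\xi=B(\alpha,u)$ that minimizes this power, or equivalently balances the friction forces. The *motility map* $B$ is continuous, and is positively homogeneous of degree one in $u$.

A *gait* is a closed Lipschitz curve in $\mathcal M$. Its displacement is obtained by integrating $g^{-1}\dot g=B(\alpha,\dot\alpha)$, and its *length* is its Euclidean length in $\mathcal M$. A gait of a system on a line is *backward* if its displacement is negative. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

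### 2.2 Crawlers

An *$m$-joint crawler* has a body at position $x\in\mathbb R$ and $2m$ blocks. Joint $i$ places two blocks at $x+\alpha_i$ and $x-\alpha_i$, up to constant offsets. These blocks have friction coefficients $w_i^+(\alpha)$ and $w_i^-(\alpha)$, which are polynomials that are positive on $\mathcal M$. A block with coefficient $w$ and velocity $v$ experiences the force $-w\phi(v)$, where

$$
\phi(v)=v_+-\kappa v_-
$$

and $\kappa\ge1$ is the *asymmetry ratio*. The body velocity $\xi=B(\alpha,u)$ solves

$$
\sum_{i=1}^m\Big[w_i^+\phi(\xi+u_i)+w_i^-\phi(\xi-u_i)\Big]=0. \tag{1}
$$

Only ratios of the coefficients enter (1), so their dependence on shape can be read as weight shifting.

### 2.3 Curvature and ratcheting

Let $W=\sum_i(w_i^++w_i^-)$ and $\beta=(\kappa-1)/(\kappa+1)$. Substituting $\phi(v)=\frac{\kappa+1}{2}(v-\beta|v|)$ into (1) gives

$$
\xi=A(\alpha)u+\frac{\beta}{W}\sum_i\Big[w_i^+|\xi+u_i|+w_i^-|\xi-u_i|\Big],
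\qquad
A=\sum_i\frac{w_i^--w_i^+}{W}\,d\alpha_i .
$$

Here $A$ is the motility map of the same crawler with symmetric friction. Since $|\xi+u_i|+|\xi-u_i|\ge2|u_i|$, we obtain

$$
B(\alpha,u)\ge A(\alpha)u+\beta\nu|u|,
\qquad \nu=2\min_{i,\pm,\alpha}\frac{w_i^\pm}{W}>0. \tag{2}
$$

**Example 1.** If $\kappa=1$, then $B=A$. By Stokes' theorem, a backward gait exists if and only if the curvature $dA$ is not identically zero. Clearing denominators turns this into a test of polynomial identities. □

**Example 2.** If $\kappa>1$, the integral of $A$ around a gait is at most a constant times the product of the gait's diameter and length. By (2), every nonconstant gait of sufficiently small diameter moves the crawler forward. □

## 3 Crawlers with Two Joints

With two joints, a backward gait must gain more from the curvature it encloses than it loses to ratcheting along its perimeter.

**Theorem 1.** *A two-joint crawler with $\kappa>1$ has a backward gait if and only if it has one that traces a simple polygon once. Every such simple backward gait has length less than*

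$$
\frac1{\beta\nu}\iint_{\mathcal M}|dA|.
$$

*Proof.* The velocities of finely inscribed polygons converge boundedly and almost everywhere to that of a gait, so their displacements converge. We may therefore start from a polygonal backward gait.

Subdivide it at all vertices and crossings. The resulting closed walk splits into finitely many simple polygons and back-and-forth segments, whose displacements add. By (2), a back-and-forth segment has nonnegative displacement, so one of the simple polygons is backward.

If a simple backward polygon has length $\ell$ and encloses $\Omega$, then (2) and Green's theorem give $0>-\iint_\Omega|dA|+\beta\nu\ell$. □

For rational data, an upper bound for this length can be computed from the friction coefficients.

## 4 Crawlers with Three Joints

**Theorem 2.** *Fix a rational $\kappa>1$. There are a box $\mathcal M\subset\mathbb R^3$ and six polynomials $w_i^\pm(\alpha,\lambda)$ with rational coefficients, positive on $\mathcal M\times[0,\tfrac12]$, such that the corresponding crawlers have the following properties.*

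1. *No algorithm decides, given a rational $\lambda\in[0,\frac12]$, whether the crawler with parameter $\lambda$ has a backward gait.*
2. *There is no computable function $f$ on these rational parameters such that every crawler in the family that has a backward gait has one of length at most $f(\lambda)$.*

We construct the family in §4.1–4.3 and prove the theorem in §4.4. The supporting estimates are in Appendices A and B.

### 4.1 Designing the thrust

At $\xi=0$, the left side of (1) equals $-L(\alpha,u)$, where the *thrust* is

$$
L=\sum_i\Big[p_i^+(u_i)_++p_i^-(u_i)_-\Big],
\qquad p_i^\pm=\kappa w_i^\mp-w_i^\pm .
$$

As a function of $\xi$, the left side of (1) has slope between $W$ and $\kappa W$. Hence

$$
B=L/D\quad\text{for some }D=D(\alpha,u)\in[W,\kappa W]. \tag{3}
$$

We can prescribe the thrust coefficients and recover the friction coefficients from

$$
w_i^\pm=\frac{p_i^\pm+\kappa p_i^\mp}{\kappa^2-1}. \tag{4}
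$$

These are positive whenever $p_i^+$ and $p_i^-$ are nonnegative and not both zero. A stroke with zero thrust leaves the body at rest. We will arrange for such strokes to carry out a computation.

### 4.2 A machine with one real register

A *two-counter program* acts on counters $c_1,c_2\ge0$. Each instruction does one of three things:

- It increments a counter and jumps.
- It tests a counter, decrements it if it is positive, and jumps according to the outcome.
- It halts.

There is a fixed program for which the set of initial counter values leading to a halt is not computable (Minsky, 1967, Chapter 14). Fix such a program, with first instruction $\ell_0$ and a single halting instruction $H_0\ne\ell_0$.

Encode the initial counters by $n=2^{c_1}3^{c_2}$ and set $\lambda=2^{-n}$. Let $S(n)$ be the number of instructions executed before halting, with $S(n)=\infty$ if the program does not halt.

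We simulate the program with a finite directed graph of *states* and one register $r\ge0$. Between instructions the register holds

$$
r=2^{-N},\qquad N=2^{c_1}3^{c_2}7^{T}.
$$

The exponent $T$ is a supply of *fuel*, of which each instruction consumes one unit.

The states are $F_0,F_1,H_0,H_1$, together with $\ell$, $(\ell,j)$ and $(\ell,j)^*$ for each nonhalting instruction $\ell$ and each $j\in\mathbb Z/42\mathbb Z$. An edge $e$ may be taken when $r$ is at most its *ceiling* $\rho_e$ and the new value $r'$ is nonnegative.

| Edge | From and to | Register | Ceiling |
|---|---|---|---|
| fuel | $F_0\to F_1$, $F_1\to F_0$ | $r'=r^7$ | $3/4$ |
| start | $F_0\to\ell_0$ | $r'=r$ | $3/4$ |
| tag | $\ell\to(\ell,0)$ | $r'=r+r^3$ | $3/4$ |
| double | $(\ell,j)\to(\ell,j+1)$ | $r'=2r$ | $3/4$ |
| exit | $(\ell,j)\to(\ell,j)^*$ | $r'=r-1$ | $2$ |
| update, present only if $7\mid j$ | $(\ell,j)^*\to\ell'$ | $r'=r^{\mu/2}$ | $3/4$ |
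| drain | $H_0\to H_1$, $H_1\to H_0$ | $r'=2r$ | $3/4$ |
| reset | $H_0\to F_0$, $H_1\to F_0$ | $r=1$, $r'=\lambda$ | $1$ |

To define the update, let $p\in\{2,3\}$ be the prime of the counter used by $\ell$. For an increment, $\mu=p/7$. For a test, $\mu=1/(7p)$ if $p\mid j$, and $\mu=1/7$ otherwise. The target $\ell'$ is the next instruction in the corresponding case.

Suppose that the machine enters $\ell$ with $r=2^{-N}$. The tag edge produces $2^{-N}(1+4^{-N})$. After fewer than $N$ doublings, the register is at most $5/8$, so the machine cannot exit. After $N$ doublings it equals $1+4^{-N}$, so the machine must exit.

The exit leaves $r=4^{-N}$, and the state records $N$ modulo $42$. This residue determines which counters are zero and whether fuel remains. If it does, the update produces $2^{-\mu N}$, which encodes the next configuration. Note that $\mu\le3/7$.

**Example 3.** Let $N=14$, and let $\ell$ test the first counter. The machine exits with $r=4^{-14}$ in state $(\ell,14)^*$. The residue is divisible by $2$ and by $7$, so $\mu=1/14$ and the update gives $r=2^{-1}$. The counter and the fuel have each dropped from one to zero. □

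If $S(n)<\infty$, the machine has a *closed run*. Starting from $F_0$ with $r=\lambda$, it takes an even number $T\ge S(n)$ of fuel edges, starts, simulates the program, drains the register to $1$, and resets.

We will use two features of the table. No edge joins a state to itself. Also, each edge other than a reset has the form

$$
(r')^{s_e}=\pi_e(r),
$$

where $1\le s_e\le42$ is an integer and $\pi_e$ is a strictly increasing polynomial on $\mathbb R$ with $\pi_e(-1)\le-1$ and $\pi_e(\rho_e)\le3/2$. For updates this holds because $\mu/2\in\{\frac17,\frac3{14},\frac1{14},\frac1{28},\frac1{42}\}$ has an odd numerator.

### 4.3 From the machine to a crawler

Write the shape as $\alpha=(a,b,h)$. The joint $a$ holds the state and register, the joint $b$ holds the edge being taken, and the joint $h$ alternates between them.

Give the states distinct centers $\hat a_q\in\{5,10,15,\dots\}$, and give the edges distinct centers $\hat b_e\in\{5,10,15,\dots\}$. Assign the center $5$ to the state $F_0$ and to the start edge $e_*$. Let $\mathcal M$ be a box with integer corners in which $h\in[-3,3]$ and the ranges of $a$ and $b$ contain all points within distance $2$ of the respective centers.

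For an edge $e:q\to q'$, define

$$
R_e^+(a,b)=\Big[(a-\hat a_q)^2+(b-\hat b_e)^2-\rho_e\Big]^2
$$

and

$$
R_e^-(a,b)=
\begin{cases}
\Big[(a-\hat a_{q'})^{2s_e}-\pi_e\big(\rho_e-(b-\hat b_e)^2\big)\Big]^2, & e\text{ not a reset},\\[1ex]
(b-\hat b_e)^2+\Big[(a-\hat a_{q'})^2-\lambda\Big]^2, & e\text{ a reset}.
\end{cases}
$$

The squares encode the register as $r=(a-\hat a_q)^2$. They also keep each zero set near its own centers, so different edges do not interfere.

Let $d$ be the number of edges and $J=1680d$. Set

$$
R^\pm=\prod_eR_e^\pm,
\qquad
\Gamma=(a-\hat a_{F_0})^{2J}\prod_{e\ne e_*}R_e^+ .
$$

The thrust coefficients of our crawler are

$$
\begin{aligned}
p_a^+&=(h-1)^2, & p_a^-&=(h-2)^2,\\
p_b^+&=(h+2)^2, & p_b^-&=(h+1)^2,\\
p_h^+&=R^++\varepsilon(h^2-1)\Gamma, & p_h^-&=R^- ,
\end{aligned} \tag{5}
$$

and its friction coefficients are given by (4). The term containing $\Gamma$ is the only source of backward thrust.

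The polynomials $R^+$ and $R^-$ have no common zero, since by Lemma 2 such a zero would give an edge from a state to itself. All friction coefficients are therefore positive when $\varepsilon=0$. By compactness, there are constants $\varepsilon_0,D_0,D_1>0$ such that they remain positive, and $D_0\le D\le D_1$ in (3), for all $0\le\varepsilon\le\varepsilon_0$ and $0\le\lambda\le\frac12$.

Finally, fix a rational $\varepsilon$ with

$$
0<\varepsilon\le\min\{\varepsilon_0,\ 1/(C_2C_3)\}, \tag{6}
$$

where $C_2$ and $C_3$ are the constants of Lemmas 3 and 4. These constants do not depend on $n$, so this choice is made once for the whole family.

### 4.4 Gaits and computations

*Proof of Theorem 2.* We show that the crawler with $\lambda=2^{-n}$ has a backward gait if and only if $S(n)<\infty$, and that every backward gait has length at least $S(n)$. The first claim makes an algorithm for backing up into an algorithm for halting. The second turns a computable bound on length into a computable bound on halting time. Both parts of the theorem follow.

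*A halting program gives a backward gait.* Take a closed run with states $q_k$, register values $r_k$ and edges $e_k$. Put

$$
a_k=\hat a_{q_k}+\sqrt{r_k},
\qquad
b_k=\hat b_{e_k}+\sqrt{\rho_{e_k}-r_k}.
$$

Then $R^+(a_k,b_k)=R^-(a_{k+1},b_k)=0$. For each $k$, perform four strokes, starting with $(a,b)=(a_k,b_k)$:

1. Raise $h$ to $1$ if $a_{k+1}>a_k$, and to $2$ otherwise.
2. Move $a$ to $a_{k+1}$.
3. Lower $h$ to $-2$ if $b_{k+1}>b_k$, and to $-1$ otherwise.
4. Move $b$ to $b_{k+1}$.

These strokes form a closed curve. By (5), strokes 2–4 have zero thrust. So does stroke 1 when $e_k\ne e_*$, because $\Gamma$ then vanishes along with $R^+$.

When $e_k=e_*$, our choice of centers gives $b_k<b_{k-1}$ and $a_{k+1}>a_k$. Stroke 1 therefore runs from $h=-1$ to $h=1$. Here $\Gamma(a_k,b_k)>0$, so the thrust is negative throughout the interior of the stroke. By (3), the gait is backward.

*A backward gait gives a halting program.* For a cyclic sequence of points $(a_k,b_k)$, define

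$$
E_k=R^+(a_k,b_k)+R^-(a_{k+1},b_k). \tag{7}
$$

Lemma 4 extracts from any backward gait such a sequence, visited in order, with

$$
\sum_kE_k<C_3\,\varepsilon\sum_k\Gamma(a_k,b_k).
$$

By (6), $\sum_k\Gamma(a_k,b_k)>C_2\sum_kE_k$. Lemma 3 now gives $S(n)<\infty$ and $\sum_k|a_{k+1}-a_k|\ge S(n)$. The length of the gait is at least this sum. □

**Example 4.** Consider a proposed criterion consisting of finitely many polynomial equations and inequalities in the motility map, the friction coefficients and their derivatives. Allow real constants, and quantifiers over shapes and shape velocities. This includes finite comparisons between $dA$ and the nonreciprocal curvature $\frac12[B(\alpha,u)+B(\alpha,-u)]$.

By the Tarski–Seidenberg theorem, the criterion selects a finite union of points and intervals of $\lambda$. It gives the same answer for all but finitely many of the values $2^{-n}$, so it cannot characterize the existence of a backward gait. □

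## 5 Locomotion in the Plane

### 5.1 Systems that can turn

Consider any continuous, positively homogeneous motility map with values in $\mathfrak{se}(2)$. Let $\mathcal H\subseteq SE(2)$ be the set of displacements of gaits based at a shape $\alpha_0$. Concatenating gaits shows that $\mathcal H$ is closed under products.

**Theorem 3.** *If some gait based at $\alpha_0$ has nonzero net rotation, then $\mathcal H$ is either $SE(2)$ or the group of rotations about one point. In particular, $\mathcal H=SE(2)$ if and only if two elements of $\mathcal H$ do not commute.*

*Proof.* Shrink the given gait linearly to $\alpha_0$. Its net rotation varies continuously to zero, so the attainable rotations contain an interval. By repeating gaits, we attain every angle modulo $2\pi$.

Given $g\in\mathcal H$, choose $g'\in\mathcal H$ so that $gg'$ has rotation angle $\pi$. Every such planar motion squares to the identity. Thus $g^{-1}=g'gg'\in\mathcal H$, and $\mathcal H$ is a group.

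The translations in $\mathcal H$ form a subgroup that is invariant under all rotations. If this subgroup is nontrivial, it contains a circle centered at the origin. Sums of points on that circle fill the plane, so $\mathcal H=SE(2)$.

Otherwise $\mathcal H$ is isomorphic to $SO(2)$. All its elements commute with its half-turn, and so they fix the center of that half-turn. The last assertion follows because two noncommuting motions cannot both be translations. □

### 5.2 Small gaits and form closure

Fix an interior shape $\alpha_0$. To first order in their size, polygonal gaits produce the displacements in the convex cone

$$
\mathcal C=\Big\{\sum_jB(\alpha_0,u_j)\ :\ \sum_ju_j=0\Big\},
$$

where the sums are finite. We call the system *omnidirectional at first order* if every sufficiently small $y\in\mathfrak{se}(2)$ is the exponential coordinate of the displacement of a gait based at $\alpha_0$ with length $O(|y|)$. By Lemma 5, this holds exactly when $\mathcal C=\mathfrak{se}(2)$.

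The cone can be computed for *clawed systems*, whose power at velocity $z=(\xi,u)$ is

$$
P(z)=z^TMz+\sum_{i=1}^{N_c}k_i\,(\ell_iz)_-^2 .
$$

Here $\ell_iz$ is the velocity of contact $i$ along its claw, and $k_i>0$ is the additional resistance to backward sliding. The symmetric matrix $M$ is positive semidefinite, with positive definite position block $M_{gg}$. All data depend continuously on shape. Point contacts with the two-half-ellipse friction law of Hatton, Salaman and Revzen (2025) have this form.

Let $\omega_i$ be the restriction of $\ell_i$ to rigid motions, which is the wrench of a unit force along claw $i$. Writing $M_gz=M_{gg}\xi+M_{g\alpha}u$, the force balance is

$$
M_gz=\sum_ik_i(\ell_iz)_-\,\omega_i. \tag{8}
$$

The wrench needed to tow the frozen body at velocity $\zeta$ is

$$
\mathcal D(\zeta)=M_{gg}\zeta-\sum_ik_i(\omega_i\zeta)_-\,\omega_i .
$$

This map is a bijection, because it is the gradient of a strongly convex function.

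Let $\mathcal K$ be the cone of nonnegative combinations of the $\omega_i$. The claws are in *form closure* if $\mathcal K=\mathfrak{se}(2)^*$, which requires at least four claws. They are *independently driven* if the linear map

$$
z\mapsto(M_gz,\ell_1z,\dots,\ell_{N_c}z) \tag{9}
$$

is onto.

**Theorem 4.** *For a clawed system at an interior shape, $\mathcal C\subseteq\mathcal D^{-1}(\mathcal K)$. If the claws are independently driven, equality holds, and every element of $\mathcal C$ is the first-order displacement of one back-and-forth stroke. Thus form closure is necessary for omnidirectionality at first order, and it is sufficient for independently driven claws.*

*Proof.* Suppose that $z_j=(B(\alpha_0,u_j),u_j)$ and $\sum_jz_j=(\zeta,0)$. Summing (8) gives

$$
M_{gg}\zeta=\sum_ik_is_i\omega_i,
\qquad
s_i=\sum_j(\ell_iz_j)_-\ge(\omega_i\zeta)_- .
$$

Hence $\mathcal D(\zeta)\in\mathcal K$.

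Conversely, let $\mathcal D(\zeta)=\sum_ik_i\sigma_i\omega_i$ with $\sigma_i\ge0$, and put $s_i=\sigma_i+(\omega_i\zeta)_-$. By (9), there is a velocity $z_1$ with $\ell_iz_1=-s_i$ and $M_gz_1=\sum_ik_is_i\omega_i$. It satisfies (8).

The velocity $z_2=(\zeta,0)-z_1$ has $M_gz_2=0$ and $\ell_iz_2=\sigma_i+(\omega_i\zeta)_+\ge0$, so it also satisfies (8). The two shape velocities are opposite, and the two body velocities sum to $\zeta$. The last assertion follows from Lemma 5 and the bijectivity of $\mathcal D$. □

**Example 5.** Place four claws along the sides of a square, pointing alternately clockwise and counterclockwise. In suitable coordinates, their wrenches are $(\pm1,0,-1)$ and $(0,\pm1,1)$. These span the wrench space and sum to zero, so the claws are in form closure. If they are independently driven, back-and-forth strokes produce every first-order translation and rotation. □

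## 6 Conclusion

Asymmetric friction changes the kind of answer we can expect about motion capabilities. With symmetric friction, the ability of a polynomial crawler to back up is settled by its curvature. With any rational asymmetry ratio above one and three joints, it is undecidable. Two joints still allow curvature to bound the length of a backward gait, and in the plane both turning and small gaits with independently driven claws admit exact criteria.

Theorem 1 does not give a decision procedure for two joints, because the best simple loop may have exactly zero displacement. Whether that case is decidable remains open. It would also be useful to identify classes of low-degree or mechanically simple three-joint crawlers for which the question is decidable.

## Appendix A: Approximate Runs of the Register Machine

### A.1 Following the exact run

**Definition 1 ($\delta$-step).** Let $f_e$ be the register map of edge $e$ in the table, with $f_e\equiv\lambda$ for a reset. A *$\delta$-step* along $e$ takes a value $r\ge0$ to a value $r'\ge0$ such that

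$$
r\le\rho_e+\delta,\qquad |r'-f_e(r)|\le\delta .
$$

**Lemma 1.** *Let $\lambda=2^{-n}$ and $\delta\le1/16$. Consider consecutive $\delta$-steps that begin with a reset, $T$ fuel edges and the start edge. Put $N_0=7^Tn$.*

1. *The register entering the start edge is at most $2^{-N_0}+2\delta$.*
2. *If $\delta\le2^{-20N_0}$ and the steps continue to $H_0$, then $S(n)<\infty$, and at least $S(n)$ steps follow the start edge.*

*Proof.* The map $r\mapsto r^7$ has Lipschitz constant less than $1/2$ on $[0,5/8]$. After the reset, the error relative to the exact run is at most $\delta$. By induction it stays at most $2\delta$ during the fuel steps, and the register stays in $[0,5/8]$. This proves the first assertion.

For the second, let $2^{-N_i}$ be the exact register value on entering the $i$th simulated instruction, counting from zero. Since $N_{i+1}\le3N_i/7$, we have $\sum_iN_i\le2N_0$. Define

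$$
\Delta_0=3\delta,\qquad \Delta_{i+1}=2^{8N_i}\Delta_i .
$$

Every $\Delta_i$ is at most $3\delta\,2^{16N_0}\le3/16$. We show that the approximate run uses the same edges as the exact run, and enters instruction $i$ with error at most $\Delta_i$. This holds for $i=0$ by the preceding paragraph.

Write $N=N_i$ and $\Delta=\Delta_i\ge\delta$. The tag map is $4$-Lipschitz on $[0,1]$, so the error after it is at most $5\Delta$. After $j\le N$ doublings, the error is at most $5\cdot3^j\Delta\le3/16$.

For $j<N$, the register is at most $5/8+3/16<1-\delta$, so an exit is impossible. For $j=N$, it is at least $13/16>3/4+\delta$, so another doubling is impossible. The run therefore exits with the correct residue, with error at most $10\cdot3^N\Delta$. If the fuel is exhausted, it has no further edge and cannot reach $H_0$.

Otherwise it takes the correct update. For $r\ge0$, $r_0>0$ and $0<\theta<1$, we have

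$$
|r^\theta-r_0^\theta|\le r_0^{\theta-1}|r-r_0|.
$$

Taking $r_0=4^{-N}$ bounds the error after the update by $11\cdot12^N\Delta\le2^{8N}\Delta$. This completes the induction. Reaching $H_0$ therefore requires simulating the entire halting computation. □

### A.2 Paying for errors

**Lemma 2.** *There is a constant $C_1\ge1$, independent of $\lambda\in[0,\frac12]$, with the following property. For $a,a',b$ in the joint ranges, put*

$$
E=R^+(a,b)+R^-(a',b),\qquad \delta=C_1E^{1/(84d)} .
$$

*If $\delta\le1/16$, there is a unique edge $e:q\to q'$ such that $b$, $a$ and $a'$ are within distance $2$ of $\hat b_e$, $\hat a_q$ and $\hat a_{q'}$, respectively. The values $r=(a-\hat a_q)^2$ and $r'=(a'-\hat a_{q'})^2$ form a $\delta$-step along $e$.*

*Proof.* Let $\eta=E^{1/(2d)}\le1$. Since $R^\pm$ are products of $d$ nonnegative factors, there are edges $e,e'$ with $R_e^+(a,b)\le\eta^2$ and $R_{e'}^-(a',b)\le\eta^2$. The first inequality places $a$ and $b$ within $\sqrt3$ of the centers for $e$.

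Let $r'$ be the squared distance from $a'$ to the center of the target of $e'$. If $e'$ is not a reset, put $\tilde r=\rho_{e'}-(b-\hat b_{e'})^2$. The second inequality says

$$
|(r')^{s_{e'}}-\pi_{e'}(\tilde r)|\le\eta .
$$

Thus $\pi_{e'}(\tilde r)\ge-1$, so $\tilde r\ge-1$ and $|b-\hat b_{e'}|\le\sqrt3$. Also $(r')^{s_{e'}}\le5/2$, so $r'<4$. If $e'$ is a reset, then $|b-\hat b_{e'}|\le\eta$ and $|r'-\lambda|\le\eta$.

Distinct centers are at least $5$ apart, so $e=e'$ and this edge is unique. The first inequality gives $r\le\rho_e+\eta$, which finishes the reset case.

In the other cases it also gives $|r-\tilde r|\le\eta$. The polynomials $\pi_e$ are Lipschitz on $[-1,3]$, so $|(r')^{s_e}-\pi_e(r)|\le C\eta$ for a fixed $C\ge1$. When $s_e>1$, we have $\pi_e(r)\ge0$ and can take roots. In all cases $|r'-f_e(r)|\le C\eta^{1/42}$, so $C_1=C$ suffices. □

**Lemma 3.** *There is a constant $C_2>0$, independent of $n$, with the following property. If $\lambda=2^{-n}$ and a finite cyclic sequence in the joint ranges satisfies*

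$$
\sum_k\Gamma(a_k,b_k)>C_2\sum_kE_k,
$$

*with $E_k$ as in (7), then $S(n)<\infty$ and $\sum_k|a_{k+1}-a_k|\ge S(n)$.*

*Proof.* Suppose that the conclusion fails. We bound $\sum_k\Gamma(a_k,b_k)$ by a fixed multiple of $\sum_kE_k$. Throughout, $C$ denotes constants independent of $n$ and of the sequence.

Call step $k$ *good* if $\delta_k=C_1E_k^{1/(84d)}\le1/16$, and *bad* otherwise. By Lemma 2, consecutive good steps follow consecutive edges of the machine. Each changes the state, and so has $|a_{k+1}-a_k|\ge1$.

At a bad step, $E_k$ is bounded below by a fixed positive number. Since $\Gamma$ is bounded, $\Gamma(a_k,b_k)\le CE_k$. At a good step along an edge other than $e_*$, we have $|b_k-\hat b_{e_*}|\ge3$. Thus $R_{e_*}^+(a_k,b_k)\ge1$, and again $\Gamma(a_k,b_k)\le CR^+(a_k,b_k)\le CE_k$.

It remains to treat the good start steps. Take one, with index $k$, and consider the maximal interval of good, nonreset steps containing it. The machine can return from $\ell_0$ to $F_0$ only through a reset. This interval is therefore not the whole cycle, and it contains no other start step.

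Adjoin the step on each side of the interval, and call the result the *window* of $k$. Each step belongs to at most two windows. It suffices to show that

$$
\Gamma(a_k,b_k)\le CE^*,
$$

where $E^*$ is the largest value of $E$ in the window.

If either end of the window is bad, this follows from the boundedness of $\Gamma$. Otherwise both ends are resets. The window then consists of a reset, some number $T$ of fuel steps, the start step, and further steps that pass through $H_0$. All are $\delta$-steps for $\delta=C_1(E^*)^{1/(84d)}\le1/16$.

Let $N_0=7^Tn$. If $\delta\le2^{-20N_0}$, Lemma 1 gives a halting computation and at least $S(n)$ good steps, contrary to our supposition. Hence $2^{-N_0}<\delta^{1/20}$. By the first part of that lemma, the register at the start step satisfies $r_k\le3\delta^{1/20}$. Since $J=20\cdot84d$,

$$
\Gamma(a_k,b_k)\le Cr_k^J\le C\,3^J\delta^{84d}=C\,3^JC_1^{84d}E^* .
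$$

Summing over all steps and windows proves the lemma. □

## Appendix B: Slicing a Gait by Level

**Lemma 4.** *There is a constant $C_3>0$, independent of $\lambda\in[0,\frac12]$ and $\varepsilon\in(0,\varepsilon_0]$, with the following property. Every backward gait of the crawler (5) passes, in order, through a finite cyclic sequence of $(a,b)$ values $(a_k,b_k)$ such that*

$$
\sum_kE_k<C_3\,\varepsilon\sum_k\Gamma(a_k,b_k).
$$

*Proof.* Along the gait, write the thrust as $L=L_0-G$, where

$$
G=\varepsilon(1-h^2)_+\,\Gamma\,\dot h_+ .
$$

Both $L_0$ and $G$ are nonnegative, so (3) gives

$$
\oint B\,dt\ge\frac1{D_1}\oint L_0\,dt-\frac1{D_0}\oint G\,dt. \tag{10}
$$

By the area formula for Lipschitz functions, almost every level $\tau\in(-1,1)$ is met by $h$ finitely many times, each time with nonzero derivative. The crossings alternate between upward and downward. Let $(a_k,b_k)$ be the values at the upward crossings, and $(a_k',b_k')$ those at the following downward crossings. Define

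$$
V(\tau)=\sum_k\big[R^+(a_k,b_k)+R^-(a_k',b_k')\big]
+\int_{h>\tau}|\dot b|\,dt+\int_{h<\tau}|\dot a|\,dt .
$$

The inequalities $1-\tau^2\le2(1\pm\tau)$ imply, for every $h$,

$$
\int_{-1}^1(1-\tau^2)\mathbf 1_{\tau<h}\,d\tau\le\min(p_b^+,p_b^-),
\qquad
\int_{-1}^1(1-\tau^2)\mathbf 1_{\tau>h}\,d\tau\le\min(p_a^+,p_a^-).
$$

The coefficients of $\dot h_\pm$ in $L_0$ are at least $(1-h^2)_+R^\pm$. Fubini's theorem and the area formula therefore give

$$
\begin{aligned}
\oint L_0\,dt&\ge\int_{-1}^1(1-\tau^2)\,V(\tau)\,d\tau,\\
\oint G\,dt&=\varepsilon\int_{-1}^1(1-\tau^2)\sum_k\Gamma(a_k,b_k)\,d\tau .
\end{aligned}
$$

If the gait is backward, (10) shows that some such level satisfies

$$
V(\tau)<\frac{D_1}{D_0}\,\varepsilon\sum_k\Gamma(a_k,b_k).
$$

The gait lies above this level between $(a_k,b_k)$ and $(a_k',b_k')$, and below it between $(a_k',b_k')$ and $(a_{k+1},b_{k+1})$. The two integrals in $V(\tau)$ thus sum to at least

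$$
\sum_k\big(|b_k-b_k'|+|a_k'-a_{k+1}|\big).
$$

Let $\Lambda\ge1$ be a Lipschitz constant for $R^-$ in $(a,b)$, uniform in $\lambda$. Replacing $R^-(a_k',b_k')$ by $R^-(a_{k+1},b_k)$ gives $\sum_kE_k\le\Lambda V(\tau)$. We may take $C_3=\Lambda D_1/D_0$. □

## Appendix C: First-Order Displacements

**Lemma 5.** *A planar system is omnidirectional at first order at an interior shape $\alpha_0$ if and only if $\mathcal C=\mathfrak{se}(2)$.*

*Proof.* By continuity and homogeneity of $B$, a gait of length $\ell$ based at $\alpha_0$ has displacement $g$ satisfying

$$
\log g=\oint B(\alpha_0,\dot\alpha)\,dt+o(\ell), \tag{11}
$$

uniformly as $\ell\to0$. Polygonal approximation shows that the integral belongs to the closure of $\mathcal C$.

If $\mathcal C\ne\mathfrak{se}(2)$, a nonzero linear functional is nonnegative on this convex cone. By (11), a displacement of size $s$ in a fixed direction on which the functional is negative cannot be produced with length $O(s)$.

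If $\mathcal C=\mathfrak{se}(2)$, choose six polygons whose first-order displacements are a basis and its negatives. For $y=(y_1,y_2,y_3)$ in this basis, concatenate the three polygons with the signs of the $y_i$, scaled by $|y_i|$. This gait has length $O(|y|)$.

Its exponential coordinate $\Phi(y)$ is continuous and equals $y+o(|y|)$. For small $y_*$, the map $y\mapsto y_*+y-\Phi(y)$ sends the ball of radius $2|y_*|$ into itself. Brouwer's theorem gives a solution of $\Phi(y)=y_*$ in that ball. □
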